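\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ML}{\hat\eta^{\rm ML}_L(\varphi)}

\title{The Exact Cost Exponent of Multilevel Sequential Monte Carlo with Unbounded Weights and Arbitrary Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the multilevel sequential Monte Carlo (MLSMC) estimator of Beskos, Jasra, Law, Marzouk and Zhou. They showed that it attains a mean square error of $\cO(\varepsilon^2)$ at cost $\cO(\varepsilon^{-2})$, assuming compact spaces, bounded weights, uniformly mixing kernels and discretization rates in the supremum norm. We prove this bound for the same estimator on general spaces, with unbounded weights, mean square rates and arbitrary invariant kernels, provided that an explicit index $\chi$, computed from moments of the weights, is less than one. The threshold is sharp: the worst-case cost exponent is exactly $2\max\{1,\chi\}$, even among reversible kernels with a spectral gap. We also give a capping of the weights which secures the cost $\cO(\varepsilon^{-2})$ for bounded likelihoods under mean square rates alone. The results are applied to a conditioned diffusion and to a log-normal elliptic problem, without truncating the Gaussian prior.
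\end{abstract}

\section{Introduction}

Posterior expectations in Bayesian inverse problems are usually computed by Monte Carlo after a discretization. Suppose that the variance of the difference between consecutive discretizations decays at rate $\beta$, while the cost of a sample grows at rate $\zeta<\beta$. The multilevel method \cite{giles} then achieves a mean square error (MSE) of $\cO(\varepsilon^2)$ at cost $\cO(\varepsilon^{-2})$, if exact sampling is available. MLSMC samplers \cite{mlsmc,nc} replace exact sampling by a shrinking population of particles which is reweighted, resampled and mutated from each level to the next.

Beskos, Jasra, Law, Marzouk and Zhou \cite{source} extended MLSMC to state spaces whose dimension grows with the level. Their Proposition 3.1 gives the cost $\cO(\varepsilon^{-2})$ on compact spaces under three assumptions: (A1) the weights are bounded above and away from zero; (A2) the mutation kernels satisfy $K_\ell(u,\cdot)\ge\lambda K_\ell(v,\cdot)$ for all $u,v,\ell$; (A3) the rate $\beta$ holds in the supremum norm. In their examples the Gaussian prior is truncated for this reason. Even so, (A2) is not verified, nor is (A3) for the diffusion, and they leave open whether a spectral gap could replace (A2).

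The closest other result is due to Del Moral, Jasra and Law \cite{weak}, who treat a fixed non-compact space by imposing multiplicative drift and minorization conditions on the kernels. Our hypotheses are of a different kind, as they concern only the targets. For SMC samplers outside the multilevel setting, finite sample bounds under a chi-square condition on consecutive targets are given in \cite{marion,lefay}. These require mixing, and the number of Markov steps grows with the accuracy. Ratio estimators, based on prior samples \cite{sst} or on a separate SMC run for each increment \cite{mismc}, are different algorithms which can also reach the cost $\cO(\varepsilon^{-2})$. We know of no earlier result locating the point at which MLSMC loses this rate.

We obtain the following.
\begin{enumerate}
\item The cost $\cO(\varepsilon^{-2})$ for the estimator of \cite{source}, with no compactness and no mixing, under mean square rates and a moment condition $\chi<1$. The assumptions of \cite{source} give $\chi=0$, so (A2) can simply be deleted.
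\item Matching upper and lower bounds showing that the worst-case cost exponent is $2\max\{1,\chi\}$.
\item A capping of the weights which enforces $\chi<1$ whenever the likelihoods are bounded and converge in mean square under the prior at rate $\beta$.
\item Applications to the two types of model in \cite{source}, with untruncated priors.
\end{enumerate}

Section \ref{sec:model} recalls the algorithm, and Section \ref{sec:theory} states the upper and lower bounds. Capping is introduced in Section \ref{sec:cap}, and Section \ref{sec:ex} contains the examples. The longer proofs are in the appendices.

\section{Model and Approach}\label{sec:model}

\subsection{Model}

Let $U_0,U_1,\dots$ be measurable spaces and $E_\ell=U_0\times\dots\times U_\ell$. A fixed state space corresponds to singletons $U_1,U_2,\dots$. Functions on $E_{\ell-1}$ are also regarded as functions on $E_\ell$. The target $\hat\eta_\ell$ on $E_\ell$ has density $\kappa_\ell/Z_\ell$, where $\kappa_\ell>0$ can be evaluated. New coordinates are proposed by a kernel $q_\ell$ from $E_{\ell-1}$ to $U_\ell$ with a positive density. Put $\eta_0=\hat\eta_0$, $G_0=g_0=1$ and, for $\ell\ge1$,
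\[
\eta_\ell=\hat\eta_{\ell-1}\otimes q_\ell,\qquad
G_\ell=\frac{\kappa_\ell}{\kappa_{\ell-1}q_\ell},\qquad
g_\ell=\frac{G_\ell}{\eta_\ell(G_\ell)}=\frac{d\hat\eta_\ell}{d\eta_\ell}.
\]
For a function $f$ on $E_\ell$, we write $\|f\|_r$ for its norm in $L^r(\eta_\ell)$.

The quantity of interest at level $\ell$ is a measurable function $\varphi_\ell:E_\ell\to[-1,1]$, and $\varphi_{-1}=0$. In \cite{source}, $\varphi_\ell=\varphi\circ\rho_\ell$ for a discretized summary $\rho_\ell$. The aim is to estimate
\[
\eta(\varphi):=\lim_{\ell\to\infty}\hat\eta_\ell(\varphi_\ell).
\]
We set $h_\ell=2^{-\ell}$. Any other geometric refinement reduces to this one by rescaling the rates.

\subsection{Algorithm and Estimator}

Let $K_\ell$ be any Markov kernels with $\hat\eta_\ell K_\ell=\hat\eta_\ell$. Let $M_\ell$ be the kernel from $E_{\ell-1}$ to $E_\ell$ which applies $K_{\ell-1}$ and then appends a coordinate drawn from $q_\ell$. Thus $\hat\eta_{\ell-1}M_\ell=\eta_\ell$.

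At level $\ell=0,\dots,L$ the algorithm draws $N_\ell$ particles, conditionally independently given the past, from
\[
\Phi_0=\eta_0,\qquad
\Phi_\ell(f)=\frac{\eta^N_{\ell-1}(G_{\ell-1}M_\ell f)}{\eta^N_{\ell-1}(G_{\ell-1})}\quad(\ell\ge1).
\]
Here $\eta_\ell^N$ is the empirical measure of the particles at level $\ell$. The estimator of \cite[Section 2.2.1]{source} is
\begin{equation}\label{eq:est}
\ML=\sum_{\ell=0}^L Y_\ell^N,\qquad
Y_\ell^N=\frac{\eta_\ell^N(G_\ell\varphi_\ell)}{\eta_\ell^N(G_\ell)}-\eta_\ell^N(\varphi_{\ell-1}).
\end{equation}
Its cost is $\sum_{\ell\le L}N_\ell\cC_\ell$, where $\cC_\ell\ge1$ is the cost of generating and evaluating one particle at level $\ell$. Replacing $G_\ell$ by $g_\ell$ changes neither the algorithm nor the estimator.

\section{Theoretical results}\label{sec:theory}

We use two assumptions.
\begin{itemize}
\item[({\bf H1})] There are $c,\beta>0$ and $\zeta\ge0$ such that, for all $\ell$,
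\[
\|g_\ell-1\|_2^2+\|\varphi_\ell-\varphi_{\ell-1}\|_2^2\le c\,h_\ell^\beta,\qquad \cC_\ell\le c\,h_\ell^{-\zeta}.
\]
\item[({\bf H2})] There are $b\ge0$ and $p_1,p_2,\ldots\in[2,\infty]$ such that every $\|g_\ell\|_{p_\ell}$ is finite and
\[
\limsup_{\ell\to\infty}\|g_\ell\|_{p_\ell}\le 2^{\beta b}.
\]
\end{itemize}
Define
\begin{equation}\label{eq:chi}
\theta=\prod_{\ell\ge1}\Big(1-\frac1{p_\ell}\Big),\qquad
\chi=\frac{1+b}{\theta}-1\in[0,\infty].
\end{equation}
The number $\theta$ measures the integrability left after multiplying all the weights. The number $b$ compares the growth of this product with the rate $\beta$.

We write $x\lesssim y$ for $x\le Cy$. Constants never depend on $\varepsilon$, $L$, the level or the sample sizes. In the upper bounds on the error they do not depend on the kernels $K_\ell$ either.

\begin{theorem}\label{thm:upper}
Assume (H1--2) and $\beta>\zeta$. If $\chi<1$, let $\xi=2$. If $1\le\chi<\infty$, let $\xi$ be any number greater than $2\chi$. For $\varepsilon\in(0,1)$ choose
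\[
L=\big\lceil (2/\beta)\log_2(1/\varepsilon)\big\rceil,\qquad
N_\ell=\big\lceil\varepsilon^{-\xi}h_\ell^{(\beta+\zeta)/2}\big\rceil .
\]
Then, for arbitrary invariant kernels $K_\ell$,
\[
\bbE|\ML-\eta(\varphi)|^2\lesssim\varepsilon^2,\qquad {\rm Cost}\lesssim\varepsilon^{-\xi}.
\]
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{eq:psi}
f_\ell=g_\ell\varphi_\ell-\varphi_{\ell-1},\qquad
\psi_\ell=|g_\ell-1|+|\varphi_\ell-\varphi_{\ell-1}|,\qquad
Y_\ell=\eta_\ell(f_\ell).
\end{equation}
Then $\sum_{\ell\le L}Y_\ell=\hat\eta_L(\varphi_L)$ and $|f_\ell|\le\psi_\ell$, so $|Y_\ell|\lesssim h_\ell^{\beta/2}$. Hence $\eta(\varphi)$ exists, and it differs from $\hat\eta_L(\varphi_L)$ by $\cO(h_L^{\beta/2})=\cO(\varepsilon)$. With $\tau=(\beta+\zeta)/2\in(\zeta,\beta)$,
\[
{\rm Cost}\lesssim\sum_{\ell\le L}\big(\varepsilon^{-\xi}h_\ell^{\tau-\zeta}+h_\ell^{-\beta}\big)\lesssim\varepsilon^{-\xi}.
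\]

Let $1<r<1+1/\chi$, $0<\nu<\beta/\max\{r,2\}$ and $\omega=\min\{1/2,1-1/r\}$. Lemma \ref{lem:error} in the appendix states that
\begin{equation}\label{eq:error}
\bbE|\ML-\hat\eta_L(\varphi_L)|^2\lesssim \mathcal E^{\min\{r,2\}}+(L+1)^2\mathcal E^{r},
\qquad \mathcal E=\sum_{k=0}^L\frac{h_k^\nu}{N_k^{\omega}}.
\end{equation}
If $\nu>\tau/2$, our sample sizes give $\mathcal E\lesssim\varepsilon^{\xi\omega}$.

When $\chi<1$, take $2<r<\min\{1+1/\chi,\,2\beta/\tau\}$ and $\tau/2<\nu<\beta/r$. The bound becomes $\varepsilon^2+(L+1)^2\varepsilon^r\lesssim\varepsilon^2$.

When $\chi\ge1$, take $1+2/\xi<r<1+1/\chi$, so that $r<2$, and $\tau/2<\nu<\beta/2$. The bound is then of order $(L+1)^2\varepsilon^{\xi(r-1)}\lesssim\varepsilon^2$.
\end{proof}

The next theorem, proved in Appendix \ref{app:lower}, shows that the exponent cannot be lowered.

\begin{theorem}\label{thm:lower}
Fix $\beta>0$, $b\ge0$ and $p_1,p_2,\ldots\in[2,\infty]$. Define $\chi$ by \eqref{eq:chi} and let $0<\xi<2\chi$. There exist $\lambda\in(0,1)$, $c_0>0$ and a model on a countable space satisfying (H1--2) with these parameters and $\cC_\ell=1$, whose kernels are reversible with $K_\ell(u,\cdot)\ge(1-\lambda)\hat\eta_\ell$, such that
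\[
\bbE|\ML-\eta(\varphi)|^2\ge c_0\,N_0^{-2/\xi}
\]
for every $L$ and all $N_0,\dots,N_L\ge1$. In particular, an MSE of $\cO(\varepsilon^2)$ requires a cost of order at least $\varepsilon^{-\xi}$.
\end{theorem}

An exponent below $2$ is already excluded by the model $g_\ell=1$, $\varphi_\ell=\varphi_0$, where \eqref{eq:est} is an i.i.d.\ average. So for $\beta>\zeta$ the worst-case cost exponent under (H1--2) is exactly $2\max\{1,\chi\}$. The kernels in Theorem \ref{thm:lower} have spectral gap at least $1-\lambda$ at every level, so assuming the existence of such a gap does not change the exponent.

Three special cases are worth recording.
\begin{enumerate}
\item Under (A1) and (A3) of \cite{source}, one can take $p_\ell=\infty$ and $b=0$, so $\chi=0$. Proposition 3.1 of that paper therefore holds without (A2) and without compactness. Here $\varphi$ is taken to be Lipschitz, which is implicit in the passage from $\rho_\ell-\rho_{\ell-1}$ to $\varphi_\ell-\varphi_{\ell-1}$ there.
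\item Suppose (H1) holds and $g_\ell\le B$ for all $\ell$. Then $\chi=(\log_2B)/\beta$. The cost is $\cO(\varepsilon^{-2})$ if $B<2^\beta$, and this can fail for every $B>2^\beta$.
\item If $p_\ell=p$ is constant and finite, then $\theta=0$. No polynomial cost bound holds for the whole class, however large $p$ is.
\end{enumerate}

\begin{remark}
The bound \eqref{eq:error} does not need $\beta>\zeta$. Suppose that $\beta\le\zeta$, that $\chi<1$, and that the bias is $\cO(h_L^\alpha)$ with $\alpha\ge\beta/2$. Take $h_L^\alpha\asymp\varepsilon$ and $N_\ell=\lceil\varepsilon^{-2}h_L^{2\nu-\zeta}h_\ell^{\zeta}\rceil$. For $r>2$ this gives $\mathcal E\lesssim\varepsilon$ at cost $\cO((L+1)\varepsilon^{-2}h_L^{2\nu-\zeta})$. Choosing $r$ near $2$ and $\nu$ near $\beta/2$ yields every cost exponent above the usual multilevel value $2+(\zeta-\beta)/\alpha$.
\end{remark}

\begin{remark}
Since the error bound is uniform over the kernels, it covers the likelihood-informed kernels of \cite{source} when they are tuned, by any rule, on an independent pilot run. As in Proposition 3.1 of \cite{source}, kernels which depend on the particles of the run itself are not covered. At $\chi=1$ the exponent is $2$, and we do not determine the subpolynomial factor.
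\end{remark}

\section{Capped Weights}\label{sec:cap}

From now on $\mu_0$ is a prior on $\prod_\ell U_\ell$, and $q_\ell$ is its conditional law of $u_\ell$ given $u_{0:\ell-1}$. The likelihood $\cL_\ell$ is a function of $u_{0:\ell}$. The standard choice is $\hat\eta_\ell\propto\cL_\ell\,\mu_0$, for which $G_\ell=\cL_\ell/\cL_{\ell-1}$. These ratios can have very heavy tails, as Section \ref{sec:pde} shows. The second special case above suggests a remedy, which is to let the density grow by a factor less than $2^\beta$ per level.

Fix $\delta>0$ and $1<B<2^\beta$, and define
\[
\tilde\cL_0=\cL_0+\delta,\qquad
\tilde\cL_\ell=\min\{\cL_\ell+\delta,\;B\tilde\cL_{\ell-1}\},\qquad
w_\ell=\frac{\cL_\ell}{\cL_\ell+\delta}.
\]
Run MLSMC with targets proportional to $\tilde\cL_\ell\,\mu_0$ and any kernels preserving them. Let $\hat x$ and $\hat y$ be the estimators \eqref{eq:est} for the sequences $(w_\ell\varphi_\ell)$ and $(w_\ell)$. Let $\hat R$ be the projection of $\hat x/\hat y$ onto $[-1,1]$, with $\hat R=0$ if $\hat y\le0$.

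The constant $\delta$ is a defensive mixture in the sense of \cite{hesterberg}, and ratios of multilevel estimators appear in \cite{sst,mismc}. The cap resembles truncated importance sampling \cite{ionides}, except that the truncated mass is restored at later levels.

\begin{corollary}\label{cor:cap}
Assume that $0\le\cL_\ell\le1$ and
\[
\|\cL_\ell-\cL\|_{L^2(\mu_0)}+\|\varphi_\ell-\varphi_\infty\|_{L^2(\mu_0)}\lesssim h_\ell^{\beta/2},
\]
where $Z=\mu_0(\cL)>0$. Assume also that $\cC_\ell\lesssim h_\ell^{-\zeta}$ with $\zeta<\beta$. With $L$ and $N_\ell$ as in Theorem \ref{thm:upper} for $\xi=2$,
\[
\bbE\big|\hat R-\mu_0(\cL\varphi_\infty)/Z\big|^2\lesssim\varepsilon^2,\qquad{\rm Cost}\lesssim\varepsilon^{-2}.
\]
\end{corollary}

\begin{proof}
By induction, $\tilde\cL_\ell=\min_{k\le\ell}B^{\ell-k}(\cL_k+\delta)\in[\delta,1+\delta]$. Fix $n$ with $B^n\delta>1+\delta$. Only the indices $k\ge\ell-n$ matter in this minimum. So $\tilde\cL_\ell$ needs at most $n+1$ likelihood evaluations, and
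\[
\min_{(\ell-n)^+\le k\le\ell}\cL_k+\delta\le\tilde\cL_\ell\le\cL_\ell+\delta .
\]
It follows that $\|\tilde\cL_\ell-\cL-\delta\|_{L^2(\mu_0)}\lesssim h_\ell^{\beta/2}$.

Now $\eta_\ell\le(1+1/\delta)\mu_0$, the functions $\tilde\cL_\ell$ are bounded below by $\delta$, and $w_\ell$ is a Lipschitz function of $\cL_\ell$. Hence (H1) holds for both test sequences. Also $G_\ell\le B$ and $\eta_\ell(G_\ell)\to1$, so (H2) holds with $p_\ell=\infty$ and $\chi=(\log_2B)/\beta<1$.

By Theorem \ref{thm:upper}, $\hat x$ and $\hat y$ estimate $x=\mu_0(\cL\varphi_\infty)/(Z+\delta)$ and $y=Z/(Z+\delta)$ with MSE $\cO(\varepsilon^2)$. Since $|x|\le y$, separating the cases $\hat y\ge y/2$ and $\hat y<y/2$ gives $|\hat R-x/y|\le4(|\hat x-x|+|\hat y-y|)/y$.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples have Gaussian noise, so that $\cL_\ell=\exp(-\frac12|y-\cG_\ell|^2)$ for a discretized forward map $\cG_\ell$. The noise covariance is absorbed into the Euclidean norm. We first give a criterion for the unmodified algorithm. Put $\Delta_\ell=|\cG_\ell-\cG_{\ell-1}|$.

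\begin{corollary}\label{cor:gauss}
Suppose that $\mu_0(e^{\Delta_\ell^2/s_\ell^2})\le2$, where $0<s_\ell\lesssim h_\ell^{\beta/2}$ and $\sum_{\ell\ge1}s_\ell<1/2$. Suppose also that $\|\varphi_\ell-\varphi_{\ell-1}\|_{L^2(\mu_0)}\lesssim h_\ell^{\beta/2}$ and $\cC_\ell\lesssim h_\ell^{-\zeta}$ with $\zeta<\beta$. Then \eqref{eq:est} attains MSE $\cO(\varepsilon^2)$ at cost $\cO(\varepsilon^{-2})$, for arbitrary invariant kernels.
\end{corollary}

\begin{proof}
The maps $\cG_\ell$ converge in $L^2(\mu_0)$, so $Z_\ell=\mu_0(\cL_\ell)$ has a positive limit and $\eta_\ell\lesssim\mu_0$. Write $v=y-\cG_{\ell-1}$ and $v+d=y-\cG_\ell$. Maximizing over $v$ gives
\[
\cL_\ell^p\cL_{\ell-1}^{1-p}=e^{-p|v+d|^2/2+(p-1)|v|^2/2}\le e^{p(p-1)\Delta_\ell^2/2}.
\]
With $p_\ell=1/s_\ell$ we obtain $\|g_\ell\|_{p_\ell}\le(2/Z_{\ell-1})^{s_\ell}Z_{\ell-1}/Z_\ell\to1$. Thus (H2) holds with $b=0$ and $\theta\ge1-\sum_\ell s_\ell>1/2$, and so $\chi<1$.

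For $z$ on the segment from $v$ to $v+d$ we have $|v|^2\le\frac32|z|^2+3\Delta_\ell^2$. The mean value theorem therefore gives
\[
\frac{|\cL_\ell-\cL_{\ell-1}|}{\cL_{\ell-1}^{1/2}}\le\Delta_\ell\, e^{3\Delta_\ell^2/4}\sup_z|z|e^{-|z|^2/8}.
\]
Since $s_\ell<1/2$, we also have $\Delta_\ell^2e^{3\Delta_\ell^2/2}\le2s_\ell^2e^{\Delta_\ell^2/s_\ell^2}$. Hence $\|g_\ell-1\|_2^2\lesssim\|G_\ell-1\|_2^2\lesssim s_\ell^2$. This proves (H1), and Theorem \ref{thm:upper} applies.
\end{proof}

\subsection{Conditioned Diffusion}

Let $u$ be a Brownian motion on $[0,T]$ and let $dp=f(p)\,dt+\sigma\,du$, with a fixed initial value. The coefficient $\sigma$ is constant, as in the experiments of \cite{source}, and $f\in C^2(\mathbb R)$ has bounded first and second derivatives. Level $\ell$ uses the Euler scheme with step $Hh_\ell$, refined by Brownian bridges. Both $\cG_\ell$ and $\rho_\ell$ consist of values of the scheme at finitely many fixed times, which lie in the coarsest grid, and $\varphi$ is bounded and Lipschitz. The weights are in general unbounded, even for linear $f$.

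Let $\underline t$ and $\overline t$ be the grid points on either side of $t$. By the discrete Gronwall inequality, the error of the scheme on its grid is at most a constant times the maximum over grid points $t_n$ of
\[
\Big|\int_0^{t_n}\{f(p_t)-f(p_{\underline t})\}\,dt\Big|
=\Big|\int_0^{t_n}(\overline t-t)\big\{(ff'+\tfrac12\sigma^2f'')(p_t)\,dt+\sigma f'(p_t)\,du_t\big\}\Big|.
\]
The identity follows from It\^o's formula and integration by parts. The drift term is at most $CHh_\ell(1+\sup_t|u_t|)$. The martingale term has quadratic variation at most $C(Hh_\ell)^2$. By the exponential martingale inequality, both maxima are sub-Gaussian at scale $Hh_\ell$.

We may therefore take $s_\ell=CHh_\ell$, with $C$ independent of $H$, and $\beta=2$. For kernels of linear cost, $\zeta=1$. Corollary \ref{cor:gauss} gives the cost $\cO(\varepsilon^{-2})$ for the unmodified algorithm under the full Wiener measure, whenever the coarsest step $H$ is below a constant independent of $\varepsilon$.

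\subsection{Elliptic PDE Inverse Problem}\label{sec:pde}

Now let $\cG_\ell$ approximate observations of the solution of $-\nabla\cdot(e^u\nabla p)=f$, where $u$ is Gaussian. Here the standard weights can have infinite variance at every level.

To see this, consider $(e^up')'=0$ on $(0,1)$ with $p(0)=0$, unit flux and a Brownian prior. Observe $p(1)=\int_0^1e^{-u}$ with unit noise and $y=0$, and take $\cG_\ell=h_\ell\sum_{i=1}^{2^\ell}e^{-u(ih_\ell)}$. If $u\ge0$ at the new nodes of level $\ell$, then $\cG_\ell\le(\cG_{\ell-1}+1)/2$, and so
\[
\cL_\ell^2/\cL_{\ell-1}\ge\exp\{(\cG_{\ell-1}^2-2\cG_{\ell-1}-1)/4\}.
\]
The right side grows doubly exponentially as $u(1)\to-\infty$. Hence $\eta_\ell(G_\ell^2)=\infty$ for all $\ell\ge1$. A related loss of integrability in multilevel MCMC is addressed in \cite{hqs}.

Corollary \ref{cor:cap} is unaffected by this. Since $z\mapsto e^{-|z|^2/2}$ is Lipschitz, it applies to bounded Lipschitz $\varphi$ whenever $\cG_\ell$ and $\rho_\ell$ converge in $L^2(\mu_0)$ at rate $h_\ell^{\beta/2}$ with $\beta>\zeta$. This is the usual condition for multilevel Monte Carlo to have cost $\cO(\varepsilon^{-2})$ on the forward problem; see \cite{tsgu} for finite element rates with log-normal coefficients. Under that condition, capped MLSMC has the same order of cost for the inverse problem.

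\appendix

\section{Technical Results}

Assume (H1--2) with $\theta>0$. Write $a(r)=1-1/r$ and $p_0=\infty$. The condition $r<1+1/\chi$ is equivalent to $a(r)<\theta/(1+b)$. Define the propagators
\[
Q_{\ell,\ell}f=f,\qquad Q_{k,\ell}f=g_k\,M_{k+1}(Q_{k+1,\ell}f)\quad(k<\ell).
\]
They satisfy $\eta_k(Q_{k,\ell}f)=\eta_\ell(f)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|M_{k+1}f\|_{L^t(\hat\eta_k)}\le\|f\|_t,\qquad1\le t\le\infty .
\end{equation}

The reduction of particle errors to $L^r$ bounds on propagators follows the strategy of Schweizer \cite{schweizer}, who derives such bounds from bounded weights and mixing. Here they come from the convergence of the levels. The first lemma is a form of the weak triangle inequality for R\'enyi divergences (see, e.g., \cite{mironov}).

\begin{lemma}\label{lem:holder}
Let $k\le j$, and let $r,s\in(1,\infty]$ satisfy $a(r)\le a(s)\prod_{i=k}^ja(p_i)$. Then
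\[
\|Q_{k,j}(g_jF)\|_r\le\Big(\prod_{i=k}^j\|g_i\|_{p_i}\Big)^{a(s)}\|F\|_{L^s(\hat\eta_j)} .
\]
\end{lemma}

\begin{proof}
Define $t$ by $a(t)=a(s)a(p_j)$, that is, $1/t=a(s)/p_j+1/s$. H\"older's inequality for the product $g_j^{a(s)}\cdot g_j^{1/s}F$ gives
\[
\|g_jF\|_t\le\|g_j\|_{p_j}^{a(s)}\|F\|_{L^s(\hat\eta_j)}.
\]
Apply \eqref{eq:jensen} and repeat at levels $j-1,\dots,k$. The successive powers of $\|g_i\|_{p_i}$ are at most $a(s)$, and $\|g_i\|_{p_i}\ge1$. The final integrability exponent is at least $r$.
\end{proof}

Recall $\psi_\ell$ from \eqref{eq:psi}.

\begin{lemma}\label{lem:prop}
Let $1<r<1+1/\chi$ and $0<\nu<\beta/\max\{r,2\}$. Then, for all $k\ge0$,
\begin{equation}\label{eq:prop}
\sum_{\ell\ge k}\|Q_{k,\ell}\psi_\ell\|_r\lesssim h_k^\nu .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: fine levels.} We prove \eqref{eq:prop} for all large $k$, assuming on $r>1$ only that $a(r)<1/(1+b)$, or equivalently $b\,a(r)<1/r$.

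Put $\bar r=\max\{r,2\}$. Choose $s>r$ close to $r$, then $b'>b$ close to $b$, and then $P>\max\{s,2\}$ large, so that
\begin{equation}\label{eq:choices}
b'a(s)<\frac1s-\frac1P,\qquad
\frac\nu\beta\le\min\Big\{\frac1s-\frac1P,\ \frac1{\bar r}-\frac1{2P}\Big\}.
\end{equation}
Since $\theta>0$, the tails of the product defining $\theta$ tend to $1$, and $p_i\to\infty$. So there is $k_0$ such that
\[
\prod_{i\ge k_0}a(p_i)\ge\frac{a(r)}{a(s)},\qquad
p_i\ge2P\ \text{ and }\ \|g_i\|_{p_i}\le2^{\beta b'}\quad(i\ge k_0).
\]
Let $\ell\ge k\ge k_0$. We have $\|\psi_\ell\|_2\lesssim h_\ell^{\beta/2}$ and $\|\psi_\ell\|_{2P}\lesssim1$. Interpolation gives
\begin{equation}\label{eq:interp}
\|\psi_\ell\|_t\lesssim h_\ell^{\beta(1/t-1/(2P))},\qquad2\le t\le P.
\end{equation}

Set $\delta=\beta/(4P)$ and $A_j=\{g_j>2^\delta\}$. On $A_j$ we have $g_j\lesssim(g_j-1)^2$, so (H1) gives $\hat\eta_j(A_j)\lesssim h_j^\beta$. Let $\bar Q_{k,\ell}$ be defined like $Q_{k,\ell}$, with each $g_i$ replaced by $g_i\one_{A_i^c}$. By \eqref{eq:jensen},
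\[
\|\bar Q_{k,\ell}f\|_t\le2^{\delta(\ell-k)}\|f\|_t\qquad(t\ge1).
\]
Splitting according to the last level at which the weight exceeds $2^\delta$, we get
\[
Q_{k,\ell}\psi_\ell=\bar Q_{k,\ell}\psi_\ell+\sum_{j=k}^{\ell-1}Q_{k,j}\big(g_j\one_{A_j}F_{j,\ell}\big),
\qquad F_{j,\ell}=M_{j+1}\bar Q_{j+1,\ell}\psi_\ell .
\]

For the first term use \eqref{eq:interp} with $t=\bar r$. The exponent there is at least $2\delta$ and at least $\nu$. Thus $\sum_{\ell\ge k}\|\bar Q_{k,\ell}\psi_\ell\|_r\lesssim h_k^\nu$.

For the remaining terms, \eqref{eq:interp} with $t=P$ gives $\|F_{j,\ell}\|_{L^P(\hat\eta_j)}\lesssim2^{\delta\ell}h_\ell^{2\delta}=h_\ell^\delta$. Lemma \ref{lem:holder} and H\"older's inequality then yield
\begin{align*}
\|Q_{k,j}(g_j\one_{A_j}F_{j,\ell})\|_r
&\lesssim2^{\beta b'a(s)(j-k)}\,\hat\eta_j(A_j)^{1/s-1/P}\,\|F_{j,\ell}\|_{L^P(\hat\eta_j)}\\
&\lesssim2^{\beta b'a(s)(j-k)}\,h_j^{\beta(1/s-1/P)}\,h_\ell^\delta .
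\end{align*}
By \eqref{eq:choices}, the sum over $\ell>j\ge k$ is $\cO(h_k^\nu)$.

\emph{Step 2: coarse levels.} Now let $r$ be as in the statement, and redefine $s$ by $a(s)=a(r)/\theta$. Then $a(s)<1/(1+b)$. Applying Step 1 to both $r$ and $s$, we find $k_1$ such that \eqref{eq:prop} holds for $k\ge k_1$ and
\[
\sum_{\ell\ge k_1}\|Q_{k_1,\ell}\psi_\ell\|_s\lesssim1.
\]
It remains to bound the left side of \eqref{eq:prop} by a constant for $k<k_1$.

For $\ell\ge k_1$, Lemma \ref{lem:holder} with $j=k_1-1$, together with \eqref{eq:jensen}, gives $\|Q_{k,\ell}\psi_\ell\|_r\lesssim\|Q_{k_1,\ell}\psi_\ell\|_s$. For the finitely many $\ell<k_1$, use $\psi_\ell\le g_\ell+3$, and note that $Q_{k,\ell}1=Q_{k,\ell-1}g_{\ell-1}$ when $\ell>k$. Lemma \ref{lem:holder} with $F=1$ and $s=\infty$ bounds these terms, because $a(r)\le\theta$.
\end{proof}

\begin{lemma}\label{lem:error}
For $r$ and $\nu$ as in Lemma \ref{lem:prop}, the bound \eqref{eq:error} holds for every $L$ and all $N_0,\dots,N_L\ge1$.
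\end{lemma}

\begin{proof}
Let $W_\ell=\prod_{k<\ell}\eta_k^N(g_k)$ and $\Gamma_\ell=W_\ell\eta_\ell^N$. The variable $W_\ell$ is determined by the levels before $\ell$, and $W_\ell\Phi_\ell(f)=\Gamma_{\ell-1}(Q_{\ell-1,\ell}f)$. By induction and telescoping, this gives the classical identities \cite{delmoral}
\begin{gather}
\bbE[W_\ell\Phi_\ell(f)]=\bbE[\Gamma_\ell(f)]=\eta_\ell(f),\label{eq:unbiased}\\
\Gamma_\ell(f)-\eta_\ell(f)=\sum_{k=0}^\ell W_k(\eta_k^N-\Phi_k)(Q_{k,\ell}f),\label{eq:mart}
\end{gather}
for $f\in L^1(\eta_\ell)$. We work with the truncated sum
\[
D_\ell(f)=\sum_{k=0}^\ell\one_{\{W_k\le2\}}W_k(\eta_k^N-\Phi_k)(Q_{k,\ell}f).
\]

For i.i.d.\ variables $X_i$, the Marcinkiewicz--Zygmund inequality gives
\[
\bbE\Big|\frac1N\sum_{i=1}^N(X_i-\bbE X_i)\Big|^r\le C_rN^{-\omega r}\,\bbE|X_1|^r .
\]
Apply it conditionally on the levels before $k$. Since $\one_{\{W_k\le2\}}W_k^r\le2^{r-1}W_k$, identity \eqref{eq:unbiased} yields
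\[
\bbE\big|\one_{\{W_k\le2\}}W_k(\eta_k^N-\Phi_k)(F)\big|^r
\lesssim N_k^{-\omega r}\,\bbE[W_k\Phi_k(|F|^r)]=N_k^{-\omega r}\|F\|_r^r .
\]
Define
\[
S=\sum_{\ell=0}^L\big(|D_\ell(f_\ell)|+|D_\ell(g_\ell-1)|\big).
\]
Both $|f_\ell|$ and $|g_\ell-1|$ are at most $\psi_\ell$. Minkowski's inequality and Lemma \ref{lem:prop} therefore give
\begin{equation}\label{eq:S}
(\bbE S^r)^{1/r}\lesssim\sum_{k=0}^LN_k^{-\omega}\sum_{\ell\ge k}\|Q_{k,\ell}\psi_\ell\|_r\lesssim\mathcal E .
\end{equation}

Suppose that $S\le1/2$. We claim that $|W_\ell-1|\le S$ for all $\ell\le L$. This is true for $W_0=1$. If it is true up to level $\ell$, then \eqref{eq:mart} shows that $D_k=\Gamma_k-\eta_k$ for $k\le\ell$. As $\eta_k(g_k-1)=0$,
\[
W_{\ell+1}-1=\sum_{k\le\ell}\Gamma_k(g_k-1)=\sum_{k\le\ell}D_k(g_k-1),
\]
and the claim follows by induction.

Let $R_\ell=\eta_\ell^N(g_\ell\varphi_\ell)/\eta_\ell^N(g_\ell)\in[-1,1]$. Then $Y_\ell^N=\eta_\ell^N(f_\ell)-R_\ell\,\eta_\ell^N(g_\ell-1)$. On $\{S\le1/2\}$ we thus have
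\[
W_\ell(Y_\ell^N-Y_\ell)=D_\ell(f_\ell)-R_\ell D_\ell(g_\ell-1)-(W_\ell-1)Y_\ell .
\]
Since $W_\ell\ge1/2$ and $\sum_\ell|Y_\ell|<\infty$, it follows that $|\ML-\hat\eta_L(\varphi_L)|\lesssim S$ on this event. On its complement the error is at most $2L+2$. Hence
\[
\bbE|\ML-\hat\eta_L(\varphi_L)|^2\lesssim\bbE S^{\min\{r,2\}}+(L+1)^2\,\bbP(S>1/2).
\]
Markov's inequality and \eqref{eq:S} complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The model has one bulk site and a sequence of rare sites, whose masses grow about as fast as (H2) permits. Whatever the sample sizes, either the bias is large or some site is sampled at a critical frequency.

\subsection{Construction}

Choose $n\ge1$ and $t_1,\dots,t_n\in(0,1]$, with $t_\ell>1-1/p_\ell$ if $p_\ell<\infty$ and $t_\ell=1$ otherwise, such that
\[
\chi':=\frac{1+b}{t}-1>\frac\xi2,\qquad t=t_1\cdots t_n .
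\]
This is possible because $t$ can be made arbitrarily close to $\theta$. Put $B=2^{\beta b}$ and $m_j=2^{-\beta j}$. Since $2\chi'/\xi>1$, we can fix $\lambda\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:lambda}
\lambda^{2j}m_j/(j+1)\gtrsim m_j^{2\chi'/\xi}\qquad\text{for all }j.
\end{equation}

A state is a pair $(x,\sigma)$, with a site $x\in\{0\}\cup\{n+1,n+2,\dots\}$ and a sign $\sigma=\pm1$. Set $\kappa_\ell(0)=1$. For $j>n$ set
\[
\kappa_\ell(j)=m_jB^{-(j-\ell)^+}\quad(\ell\ge n),\qquad
\kappa_{\ell-1}(j)=\kappa_\ell(j)^{1/t_\ell}\quad(1\le\ell\le n),
\]
and let $\kappa_{-1}=\kappa_0$. Let $Z_\ell=\sum_x\kappa_\ell(x)$ and $\hat\eta_\ell(x,\sigma)=\kappa_\ell(x)/(2Z_\ell)$. Then $G_\ell=\kappa_\ell/\kappa_{\ell-1}\ge1$ and $1\le Z_\ell\le\bar Z:=1+\sum_{j>n}m_j$. Moreover
\begin{equation}\label{eq:amp}
m_j/\kappa_0(j)=B^{-n/t}\,m_j^{-\chi'} .
\end{equation}
Take
\[
\varphi_\ell(x,\sigma)=\tfrac12\big(\sigma\one_{\{0<x\le\ell\}}+h_\ell^{\beta/2}\big),
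\]
so that $\eta(\varphi)=0$.

With probability $1-\lambda$, the kernel $K_\ell$ \emph{refreshes} the state by a draw from $\hat\eta_\ell$. Otherwise it keeps $x$; it then redraws $\sigma$ uniformly if $x\le\ell$, and keeps $\sigma$ if $x>\ell$. This is a mixture of reversible kernels, and it satisfies the stated minorization.

For $\ell>n$, the weight $G_\ell$ equals $B$ on $\{x\ge\ell\}$ and $1$ elsewhere. Also $\eta_\ell(x\ge\ell)\lesssim h_\ell^\beta$. Hence (H1) holds at these levels and $g_\ell\le B$. For $1\le\ell\le n$, either $p_\ell=\infty$ and $G_\ell=1$, or
\[
\eta_\ell(G_\ell^{p_\ell})\le1+\sum_{j>n}\kappa_{\ell-1}(j)^{1-p_\ell(1-t_\ell)}<\infty,
\]
because the exponent is positive and the masses decay geometrically. So (H1--2) hold.

\subsection{The Error from One Site}

Condition on the sites, the genealogy and the refresh events. The sign draws remain independent and symmetric, and $2\ML$ equals $h_L^{\beta/2}$ plus a linear form in them. Its conditional second moment is $h_L^\beta$ plus the sum of the squared coefficients.

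Fix $n<j\le L$. A sign carried by a level-$j$ particle at site $j$ enters \eqref{eq:est} only through the first term of $Y_j^N$. Indeed, $\varphi_\ell$ ignores it for $\ell<j$, and $K_j$ replaces it. Its coefficient is the total normalized weight of the level-$j$ particles carrying it.

Call a particle \emph{marked} if it is at site $j$ and its ancestral line has never been refreshed. Fix $0\le k\le j$. For the $i$th particle of level $k$, let $F_i$ be the total normalized weight of its marked descendants at level $j$ (the particle itself if $k=j$). These descendants share one sign, and all weights are nonnegative. Therefore
\begin{equation}\label{eq:signs}
4\,\bbE|\ML|^2\ge h_L^\beta+\bbE\sum_iF_i^2 .
\end{equation}

Define
\[
s_{k,j}=\frac{m_j}{N_k\,\kappa_{k-1}(j)},\qquad s_j=\sum_{k=0}^js_{k,j}.
\]

\begin{lemma}\label{lem:site}
For $k$ maximizing $s_{k,j}$,
\[
\bbE\sum_iF_i^2\ge\frac{\lambda^{2j}m_j}{j+1}\cdot\frac{s_j\,e^{-2\bar Zs_j}}{\bar Z^4}.
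\]
\end{lemma}

\begin{proof}
Let $V_\ell=\prod_{i<\ell}\eta_i^N(G_i)\ge1$ and $\gamma_\ell^N=V_\ell\eta_\ell^N$. Let $X_\ell$ be $V_\ell$ times the fraction of marked particles at level $\ell$. Given the past, a particle of level $\ell\ge1$ is marked with probability $\lambda G_{\ell-1}(j)X_{\ell-1}/V_\ell$. Thus
\begin{equation}\label{eq:EX}
\bbE X_\ell=\lambda^\ell\kappa_{\ell-1}(j)/Z_0 .
\end{equation}
Also $\sum_iF_i=G_j(j)X_j/V_{j+1}$.

We control the denominator by a two-particle expansion, in the spirit of \cite{cerou}. For nonnegative functions $f$ of the site, put
\[
\pi_\ell(f)=\frac{\bbE[X_\ell\gamma_\ell^N(f)]}{\bbE X_\ell},\qquad
v_0=1,\qquad v_{\ell+1}=\pi_\ell(G_\ell)=\frac{\bbE[X_\ell V_{\ell+1}]}{\bbE X_\ell}.
\]
The product $X_\ell\gamma_\ell^N(f)$ is a double sum over conditionally independent particles. Separating distinct from equal indices, its conditional expectation given the past is at most
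\[
\lambda G_{\ell-1}(j)X_{\ell-1}\big\{\gamma_{\ell-1}^N(G_{\ell-1}K_{\ell-1}f)+V_\ell f(j)/N_\ell\big\}.
\]
Hence
\[
\pi_\ell(f)\le\pi_{\ell-1}(G_{\ell-1}K_{\ell-1}f)+v_\ell f(j)/N_\ell ,
\]
and likewise $\pi_0(f)\le\eta_0(f)+f(j)/N_0$. Define $T_{\ell,\ell}=G_\ell$ and $T_{i,\ell}=G_iK_iT_{i+1,\ell}$. Iterating gives
\[
v_{\ell+1}\le\eta_0(T_{0,\ell})+\sum_{i=0}^\ell v_i\,T_{i,\ell}(j)/N_i,
\qquad\eta_0(T_{0,\ell})=Z_\ell/Z_0\le\bar Z .
\]

The value $T_{i,\ell}(j)$ is the expected product of the weights $G_i,\dots,G_\ell$ along the chain started at $j$. Before the first refresh this product is at most $m_j/\kappa_{i-1}(j)$. After a refresh from $\hat\eta_{i'}$, the remaining product has mean $Z_\ell/Z_{i'}\le\bar Z$. Thus $T_{i,\ell}(j)/N_i\le\bar Zs_{i,j}$, and the discrete Gronwall inequality gives $v_{j+1}\le\bar Ze^{\bar Zs_j}$.

By the Cauchy--Schwarz inequality, $\bbE[X_j/V_{j+1}]\ge\bbE X_j/v_{j+1}$. With \eqref{eq:EX}, this yields
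\[
\bbE\sum_iF_i\ge\lambda^jm_j\,\bar Z^{-2}e^{-\bar Zs_j}.
\]
Finally, $F_i=0$ unless particle $i$ is marked. Since $V_k\ge1$, the expected number of marked particles at level $k$ is at most
\[
N_k\,\bbE X_k\le m_j/s_{k,j}\le(j+1)m_j/s_j .
\]
The result follows from $(\bbE\sum_iF_i)^2\le\bbE\#\{i:F_i>0\}\cdot\bbE\sum_iF_i^2$.
\end{proof}

\subsection{Choice of the Critical Site}

If $L\le n$, the MSE is at least $h_n^\beta/4$ and there is nothing to prove. Let $L>n$. Let $J$ be the first $j\in\{n+1,\dots,L\}$ with $s_j\ge1$, and let $J=L+1$ if there is none.

For all $k$ and all $j>n$ we have $\kappa_k(j)/\kappa_k(j+1)\le2^{\beta(1+b)/t}$. Also $s_{j+1,j+1}\le B$. So $s_{j+1}\le Cs_j+B$. Moreover $s_{n+1}\le C$, because every $N_k\ge1$. Consequently $1\le s_J\le C'$ when $J\le L$.

Apply \eqref{eq:signs}, using Lemma \ref{lem:site} if $J\le L$ and the term $h_L^\beta$ if $J=L+1$. In both cases \eqref{eq:lambda} gives
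\[
\bbE|\ML|^2\gtrsim\lambda^{2J}m_J/(J+1)\gtrsim m_J^{2\chi'/\xi}.
\]
If $J>n+1$, then $s_{0,J-1}<1$, and \eqref{eq:amp} gives $N_0\gtrsim m_J^{-\chi'}$. The same bound is trivial if $J=n+1$. Since $\eta(\varphi)=0$, we conclude that $\bbE|\ML-\eta(\varphi)|^2\gtrsim N_0^{-2/\xi}$. \qed

\end{document}
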